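# Minimax Estimation of Endogenous Treatment Effects with Nonparametrically Invalid and Irrelevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long list of candidate instruments usually contains some that are irrelevant and some that are invalid. We determine how accurately a treatment effect can be estimated from such a list when both the first stage and the direct effects are unknown additive functions of smoothness $r>1/2$. There are $n$ observations and $L$ candidates, possibly far more than $n$. At most $s$ candidates are invalid, and their joint distribution is unknown and need not be smooth. Up to a factor $n^{o(1)}$, the minimax error is $n^{-1/2}+\min\{1,sN^{r-1/2}n^{-r}\}$, where $N$ is the median of $s$, $n^{1-1/(2r)}$ and $L$. The boundary for root-$n$ estimation is exact: when $L\ge n$, that rate is attainable if and only if $s=O(n^{1/2-1/(4r)})$. Below the boundary we construct a uniformly asymptotically normal estimator that needs no minimum signal from the irrelevant invalid instruments. The main lower bound hides the effect behind a chain of weakly dependent instruments and is proved by information percolation.

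## 1 Introduction

An instrumental variable (IV) is informative about an endogenous treatment effect if it shifts the treatment (relevance) and is otherwise unrelated to the outcome (validity). A researcher with many candidates can seldom vouch for either property. This paper asks how much can be learned without knowing which candidates are good.

One line of work takes validity for granted and searches for relevant instruments. Belloni et al. (2012) use the Lasso, and Fan and Zhong (2018) use a sparse additive first stage.

A second line allows invalid instruments. Kang et al. (2016), Guo et al. (2018), Windmeijer et al. (2019) and Lin et al. (2024) select them in linear models under majority or plurality rules. Guo (2023) gives intervals that tolerate selection errors. Guo, Zheng and Bühlmann (2022) allow nonlinear direct effects from a specified family that does not span the first stage. Fan and Wu (2020), our starting point, sort the candidates into four classes by relevance and validity, and seek root-$n$ inference with many candidates and an additive first stage. Their theory assumes linear direct effects, a minimum signal for every invalid instrument, and $L<n$. But if an instrument acts on the treatment in an unknown way, there is little reason to expect it to act on the outcome linearly.

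Without linearity, the problem becomes one of estimating functionals of a sparse additive regression. Gregory, Mammen and Wahl (2021) debias the group Lasso when the projections of one component on the others are nearly sparse. The product-rate condition of Chernozhukov et al. (2018), with both nuisance functions learned at the sparse additive rate of Raskutti, Wainwright and Yu (2012), requires $s=o(n^{1/2-1/(2r+1)})$. Sharp conditions are known for sparse linear models (Cai and Guo, 2017) and for fixed approximately sparse classes (Bradic et al., 2019). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) give sharp rates in terms of the errors of generic learners. Those rates are worst cases over function classes and do not determine the rate in an additive model.

In this paper we keep the four classes of Fan and Wu, let the direct effects be nonparametric, and obtain three results.

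1. We find the minimax exponent for every number of invalid instruments and every polynomial number of candidates (Theorem 3.1). The lower bound shows that an unknown design defeats bias corrections of every order.
2. We give a necessary and sufficient condition for root-$n$ estimation, with no logarithmic gap (Theorem 3.2). For $L\ge n$ it allows $n^{1/4}$ invalid instruments when $r=1$ and $n^{3/8}$ when $r=2$. The product-rate condition allows $n^{1/6}$ and $n^{3/10}$.
3. Below this boundary we obtain uniform asymptotic normality (Theorem 3.3).

In both lower bounds there is one relevant instrument, which is valid and has a known first stage. The whole difficulty therefore comes from instruments that are both irrelevant and invalid.

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $\mathcal H$ is the space of $u=(u_1,\dots,u_L)$ with $u_j\in L^2[0,1]$ and $\int u_j=0$. Its inner product is $\langle u,v\rangle=\sum_j\int u_jv_j$, and $\|\cdot\|$ is the associated norm. We write $u(Z)=\sum_ju_j(Z_j)$, and $u_V$ keeps only the components in $V$. The operator $\Sigma$ is defined by $\langle u,\Sigma v\rangle=\mathrm{Cov}\{u(Z),v(Z)\}$, and $\widehat C$ is the unbiased sample covariance. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

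## 2 Model

### 2.1 Model Setting

We observe $n$ independent copies of $(Y,D,Z)$, with $Z\in[0,1]^L$ and

$$Y=\mu_Y+D\beta^*+\sum_{j=1}^Lh_j(Z_j)+\varepsilon,\qquad E(\varepsilon\mid Z)=0,\tag{2.1}$$

$$D=\mu_D+\sum_{j=1}^Lf_j(Z_j)+\xi,\qquad E(\xi\mid Z)=0.\tag{2.2}$$

Here $f,h\in\mathcal H$. The errors may be correlated and heteroscedastic. Fan and Wu (2020) study the case in which every $h_j$ is linear.

**Definition 1.** Instrument $j$ is *valid* if $h_j=0$, and *relevant* if $f_j\ne0$.

**Definition 2.** The relevant instruments are divided into the valid ones, $\mathcal{IV}_1$, and the invalid ones, $\mathcal{IV}_2$. The irrelevant instruments are divided into the valid ones, $\mathcal{IV}_3$, and the invalid ones, $\mathcal{IV}_4$.

### 2.2 Identification and Estimation

The components of $E(Y\mid Z)$ are $\Gamma_j=\beta^*f_j+h_j$. A relevant instrument votes for the value $b$ if $\Gamma_j=bf_j$. The effect is identified when $\beta^*$ receives more votes than any other value, which is a functional version of the plurality rule of Guo et al. (2018). An instrument whose direct effect is not proportional to its first stage casts no vote, so a single valid instrument can suffice.

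For either response $W\in\{Y,D\}$, write

$$W=\mu+g(Z)+e,\qquad E(e\mid Z)=0,$$

where $g=\Gamma$ or $g=f$. The main task is to build an estimator $T^W(\psi)$ of $\langle\psi,g\rangle$ for any $\psi\in\mathcal H$. For a trial instrument $u\in\mathcal H$,

$$\langle\psi,g\rangle=\mathrm{Cov}\{u(Z),W\}+\langle a,g\rangle,\qquad a=\psi-\Sigma u.$$

The ideal instrument $\Sigma^{-1}\psi$ is neither sparse nor smooth, and we do not try to estimate it. We split $a$ into blocks by instrument and resolution, retain the blocks on which $a$ is large or aligned with $g$, and adjust $u$ until $a$ is small on the retained blocks.

Testing alignment and removing the remaining bias both require estimating linear functionals of $g$. The estimator does this by calling itself on smaller samples. Section 5.1 gives the construction. With $C_0$ as in Assumption 1 below, the full procedure is as follows.

**Algorithm 1.**

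- **Step 1 (selection).** Use $\lfloor n/\log n\rfloor$ observations and $T^D,T^Y$ to fit every $f_j$ and $\Gamma_j$ by piecewise polynomials on about $\log n$ cells. Put $\widehat A=\{j:\|\widehat f_j\|>1/(2C_0)\}$. Let $\widetilde b$ maximize, over $|b|\le C_0$, the number of $j\in\widehat A$ with $\|\widehat\Gamma_j-b\widehat f_j\|\le(\log n)^{-1/2}$. Put $\widehat V=\{j\in\widehat A:\|\widehat\Gamma_j-\widetilde b\widehat f_j\|\le1/(2C_0)\}$.
- **Step 2 (estimation).** On the remaining observations compute $\widetilde\beta=\operatorname{median}_{j\in\widehat V}T^Y(\widehat f_j)/T^D(\widehat f_j)$.
- **Step 3 (inference).** Use a small part of the remaining observations to adjust the instrument $\widehat f_{\widehat V}$ for the other candidates. Compute the bias-corrected IV ratio on each of $G$ equal batches of the rest. Let $\widehat\beta$ be the mean of these ratios, and let $\widehat\sigma^2$ be their sample variance times the batch size. Section 5.5 gives the details.

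## 3 Theoretical Properties

Fix $r>1/2$, $\kappa\ge1$ and a sufficiently large constant $C_0$. Let $1\le s\le L\le n^\kappa$.

**Assumption 1.**

(C1) Each $Z_j$ has a density bounded by $C_0$. For all $u\in\mathcal H$,

$$C_0^{-1}\|u\|^2\le\mathrm{Var}\,u(Z)\le C_0\|u\|^2,\qquad E\{u(Z)-Eu(Z)\}^4\le C_0\|u\|^2\sum_j\|u_j\|_\infty^2.$$

(C2) Each $f_j$ and $h_j$ has $r$-Hölder norm at most $C_0$. Also $|\beta^*|\le C_0$ and $E[\exp\{(\varepsilon^2+\xi^2)/C_0\}\mid Z]\le2$.

(C3) At most $s$ instruments are invalid. At most $C_0$ are relevant, and each of these has $\|f_j\|\ge1/C_0$.

(C4) For every real $t$, fewer than $|\mathcal{IV}_1|$ instruments $j\in\mathcal{IV}_2$ satisfy $\|h_j-tf_j\|<1/C_0$.

Condition (C1) holds, for a suitable constant, if the marginal densities are bounded above and below and the maximal correlation between disjoint groups of instruments is bounded away from one (Bradley, 1992; Bryc and Smoleński, 1993). It imposes neither smoothness nor sparsity on the design. The restriction on relevant instruments in (C3) is also made by Fan and Wu (2020). Condition (C4) is the plurality rule, and it holds whenever $|\mathcal{IV}_1|>|\mathcal{IV}_2|$. None of these conditions requires a minimum size for the direct effects when the valid instruments are a majority of the relevant ones.

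Let $\mathcal P_n$ be the set of distributions satisfying (2.1), (2.2) and Assumption 1. For fixed $\alpha\in(0,1/2)$, the minimax error is

$$\mathcal E_n=\inf\Big\{t:\ \sup_{P\in\mathcal P_n}P(|\widehat b-\beta^*|>t)\le\alpha\text{ for some estimator }\widehat b\Big\}.$$

Define

$$n_*=n^{1-1/(2r)},\qquad N=\min\{L,\max(s,n_*)\},\qquad R_n=\min\{1,\ sN^{r-1/2}n^{-r}\}.$$

For the two lemmas, put $\gamma=\min\{\frac{2r-1}{8r},\frac1{4r+2}\}$, $p=r+4/\gamma$ and $\bar s=\max\{s+\lceil C_0\rceil,\lceil n^\gamma\rceil\}$.

**Lemma 3.1.** *Let $\bar s\le q\le\min(\bar s^2,n^{1-\gamma})$, and suppose that* (i) *$q\ge L$, or* (ii) *$q=\bar s^2$, or* (iii) *$q\ge\max(\bar s,n_*)\log^2n$. Put*

$$b(m)=\bar sq^{r-1/2}m^{-r},\qquad H(m)=m^{-1/2}+b(m)+\sqrt{\bar s}\,(qn^{\gamma/2}/m)^p.$$

*There is a constant $K$ such that, for large $n$ and every $m\le n$, some estimators based on $m$ observations satisfy*

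$$P\{|T_m^W(\psi)-\langle\psi,g\rangle|>KH(m)\|\psi\|\}\le1/4\tag{3.1}$$

*for all $P\in\mathcal P_n$, $\psi\in\mathcal H$ and $W\in\{Y,D\}$.*

The last term of $H$ is negligible at $m=n$, and $H(tm)\le t^{-p}H(m)$ for $t\le1$. By Hoeffding's inequality, the median of $k$ copies computed on disjoint parts of $m$ observations has error at most $KH(\lfloor m/k\rfloor)\|\psi\|$ with probability at least $1-e^{-k/8}$. We call this the *median version*. It is the version used in Algorithm 1.

**Lemma 3.2.** *Suppose also that $H(n)(\log n)^{2p+r+1}\le1$. With probability tending to one uniformly over $\mathcal P_n$, we have $\max_j\|\widehat f_j-f_j\|=O\{(\log n)^{-r}\}$ and*

$$\mathcal{IV}_1\subset\widehat V\subset\mathcal{IV}_1\cup\{j\in\mathcal{IV}_2:\|h_j\|<1/C_0\}.$$

By (C4) with $t=0$, the valid instruments then form a strict majority of $\widehat V$.

**Theorem 3.1.** *There is a constant $C$ such that, for every $\delta>0$ and all large $n$,*

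$$C^{-1}n^{-1/2}+n^{-\delta}R_n\ \le\ \mathcal E_n\ \le\ Cn^{-1/2}+(\log n)^CR_n.$$

The rate has three regimes.

| Regime | $R_n$ |
|---|---|
| $L\le n_*$ | $sL^{r-1/2}n^{-r}$ |
| $s\le n_*\le L$ | $sn^{-1+1/(4r)}$ |
| $s\ge n_*$ | $\min\{1,\sqrt s\,(s/n)^r\}$ |

In the last two regimes, further candidates do not change the exponent. In the last one, $R_n$ is the approximation error of a series fit that spends $n$ terms on the invalid instruments. Higher-order influence functions can use more than $n$ terms when the design density is known or smooth enough (Robins et al., 2008). Theorem 3.1 shows that here no method gains a polynomial factor in that way.

**Theorem 3.2.** *$\mathcal E_n=O(n^{-1/2})$ if and only if $\sqrt nR_n=O(1)$, that is, if and only if*

$$s=O\big(\max\{n^{1/2-1/(4r)},\ (n/L)^{r-1/2}\}\big).$$

For $L\ge n_*$ the boundary does not depend on $L$, even logarithmically. Its exponent tends to $1/2$, the value for sparse linear models, as $r\to\infty$.

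**Theorem 3.3.** *Suppose $\sqrt nR_n\to0$. Uniformly over those $P\in\mathcal P_n$ with $E(\varepsilon^2\mid Z)\ge1/C_0$ and $\|h_j\|\ge1/C_0$ for all $j\in\mathcal{IV}_2$,*

$$\widehat\sigma^{-1}\sqrt n(\widehat\beta-\beta^*)\to N(0,1)\quad\text{in distribution}.$$

(i) *With heteroscedastic errors, $\widehat\sigma=O_p(1)$.*

(ii) *If $E(\varepsilon^2\mid Z)=\sigma_\varepsilon^2$, then $\widehat\sigma^2\le\sigma_\varepsilon^2/\mathcal I+o_p(1)$, where $\mathcal I$ is the infimum of $\mathrm{Var}\{f(Z)-v(Z)\}$ over $v\in\mathcal H$ vanishing on $\mathcal{IV}_1$.*

The separation condition concerns only the boundedly many members of $\mathcal{IV}_2$. Members of $\mathcal{IV}_4$ may have arbitrarily small direct effects and need never be detected. If $\mathcal{IV}_1$ is independent of the other candidates, the bound in (ii) is the variance of the oracle that knows $f$ and all four classes.

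## 4 Conclusion

We have found the minimax exponent and the exact root-$n$ boundary for a treatment effect in an additive model with invalid and irrelevant instruments. Our estimators establish what is statistically possible but are not designed for practice: they use the constants of the model and do not run in polynomial time, so we report no simulations. Efficient computation, the factor $n^\delta$ in Theorem 3.1, and weak relevant instruments are left open.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

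Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradley, R. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5.

Bryc, W. and Smoleński, W. (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Fan, Q. and Wu, Y. (2020). Endogenous treatment effect estimation with some invalid and irrelevant instruments. arXiv:2006.14998.

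Fan, Q. and Zhong, W. (2018). Nonparametric additive instrumental variable estimator: a group shrinkage estimation perspective. *J. Bus. Econom. Statist.* 36.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B* 85.

Guo, Z., Kang, H., Cai, T. and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80.

Guo, Z., Zheng, M. and Bühlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

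Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. *Econom. Lett.* 101.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ibragimov, R. and Müller, U. (2010). $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

Kang, H., Zhang, A., Cai, T. and Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lin, Y., Windmeijer, F., Song, X. and Fan, Q. (2024). On the instrumental variable estimation with many weak and invalid instruments. *J. R. Stat. Soc. B* 86.

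Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Windmeijer, F., Farbmacher, H., Davies, N. and Davey Smith, G. (2019). On the use of the Lasso for instrumental variables estimation with some invalid instruments. *J. Amer. Statist. Assoc.* 114.

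## 5 Appendix

Constants $C$ depend only on $r,\kappa,C_0,\alpha$ and any subscripts. We always take $n$ large. All $o(\cdot)$ terms are uniform in the distribution and in the intermediate sample size $m$.

### 5.1 Proof of Lemma 3.1

In this subsection write $s$ for $\bar s$. Both regressions are supported on a set $S$ with $|S|\le s$, and their components have Hölder norm at most $C$.

We use induction on $m$. For $m<m_0:=qn^{\gamma/2}$, the estimator zero satisfies (3.1), because $\|g\|\le C\sqrt s$. Now fix $m\in[m_0,n]$ and assume (3.1) at all smaller sample sizes, with $K\ge1$. No constant below depends on $K$.

**Blocks.** For $l$ a power of two, say that a function has *resolution* $l$ if it is a polynomial of degree less than $\lceil r\rceil$ on each of $l$ equal cells. Let $\Pi_l$ be the $L^2[0,1]$ projection on these functions. We use three standard facts:

- $\|g_j-\Pi_lg_j\|_\infty\le Cl^{-r}$.
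- A function $v$ of resolution $l$ satisfies $\|v\|_\infty\le C\sqrt l\,\|v\|$.
- It also satisfies $\|v\|_\infty\le C\sqrt l\max_\phi|\langle\phi,v\rangle|$, where $\phi$ ranges over the orthonormal cellwise Legendre basis.

Put $\zeta=\gamma\{1-1/(2r)\}/4$ and $\eta=\zeta/(8r)$, and let $c\in(0,1)$ be a constant chosen below. Let $M$ and $l_0$ be the largest powers of two not exceeding $cm/q$ and $Mn^{-\eta}$, respectively. Let $l_1$ be the smallest power of two with $l_1\ge Ms^{1/(2r)}$. Since $s^{1/(2r)}\le sn^{-4\zeta}$,

$$l_0\ge n^\zeta,\qquad l_1/l_0\le4sn^{-3\zeta},\qquad l_1\le2mn^{-4\zeta}.\tag{5.1}$$

For dyadic $l\in(l_0,l_1]$, the block $B=(j,l)$ is the range of $\Pi_l-\Pi_{l/2}$ in coordinate $j$. The *base block* $(j,l_0)$ consists of the functions of resolution $l_0$ with integral zero. Subscripts denote projections on blocks, and $l_B$ is the resolution of $B$.

Let $g^\dagger=g-\Pi_{l_1}g$. Then $\|g_B\|_\infty\le Cl_B^{-r}$ for $l_B>l_0$. Since $q\le s^2$ and $\sqrt m\,b(m)\asymp_c sM^{1/2-r}$,

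$$\|g^\dagger\|\le CM^{-r}\le C_cb(m),\qquad \sum_{l_B>l_0}\|g_B\|_\infty+\sum_j\|g^\dagger_j\|_\infty\le Csl_0^{-r}=o\{\sqrt m\,b(m)\}.\tag{5.2}$$

In the next two lemmas, $u$ has resolution $l_1$, $\|\psi\|+\|u\|\le1$, and $a=\psi-\Sigma u$. A fold of $m_1$ observations gives the unbiased estimate

$$\widehat a_B=\psi_B-\sum_\phi\widehat C(u,\phi)\phi,$$

where $\phi$ ranges over an orthonormal basis of $B$. Take $\nu_0=\lceil8\kappa/\zeta\rceil$ independent pairs of folds. Let $\mathcal C_l(t)$ be the set of $j$ such that, in every pair, the two estimates of $a_{jl}$ have inner product greater than $tl/m_1$.

**Lemma 5.1.** (a) *For bounded $v$, $\mathrm{Var}\,\widehat C(u,v)\le C\|v\|_\infty^2/m_1$. Also $E\|\widehat a_B-a_B\|^2\le Cl_B/m_1$.*

(b) *For $t\ge n^{-\zeta/4}$,*

$$l\,E|\mathcal C_l(t)|\le\frac{2m_1}t\sum_j\|a_{jl}\|^2+Cmn^{-\zeta},\qquad E\sum_{j\in S\setminus\mathcal C_l(t)}\|a_{jl}\|^2\le\frac{Cstl}{m_1}.$$

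*Proof.* Let $\bar u=u(Z)-Eu(Z)$. A sample covariance is a U-statistic of order two, so its variance is at most $2/m_1$ times the second moment of its kernel. Hence

$$\mathrm{Var}\,\widehat C(u,v)\le(4/m_1)E\{(\bar u^2+E\bar u^2)v^2\}.\tag{5.3}$$

The kernel $k(z,z')=\sum_\phi\phi(z)\phi(z')$ of a block satisfies $\int k(z,z')^2dz'=k(z,z)\le Cl$. This proves (a).

Put $F_j=E(\bar u^2\mid Z_j)$ and $d_j=\mathrm{Var}\,F_j$. By (C1),

$$\sum_jd_j=\mathrm{Cov}\Big(\bar u^2,\sum_jF_j\Big)\le C\Big(E\bar u^4\sum_jd_j\Big)^{1/2},$$

so $\sum_jd_j\le CE\bar u^4\le Cl_1$.

Let $V_j$ be the covariance matrix of $\widehat a_{jl}$, and let $w_j=F_j+E\bar u^2$. By (5.3), with $Z_j'$ an independent copy of $Z_j$,

$$\operatorname{tr}V_j^2\le\frac{16}{m_1^2}E\{w_j(Z_j)w_j(Z'_j)k(Z_j,Z_j')^2\}\le\frac{Cl\,Ew_j^2}{m_1^2}.$$

Thus $v_j:=(\operatorname{tr}V_j^2)^{1/2}\le C(l/m_1)\{(1+d_j)/l\}^{1/2}$.

Write $\theta=tl/m_1$ and $A=\|a_{jl}\|^2$. Each inner product has mean $A$ and variance at most $2Av_j+v_j^2$. By Chebyshev's inequality, it exceeds $\theta$ with probability at most $8v_j/\theta$ if $A\le\theta/2$. It fails to exceed $\theta$ with probability at most $12v_j/A$ if $A\ge2\theta$.

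It follows that $A\,P\{j\notin\mathcal C_l(t)\}\le2\theta+12\nu_0v_j$. By Cauchy–Schwarz and (5.1), $\sum_{j\in S}v_j\le Csn^{-\zeta/2}l/m_1$. This gives the second bound in (b).

For the first bound, at most $2\sum_j\|a_{jl}\|^2/\theta$ indices have $A>\theta/2$, and at most $Cl_1n^\zeta/l$ have $d_j/l>n^{-\zeta}$. Every other index is selected with probability at most $(Cn^{-\zeta/4})^{\nu_0}\le1/L$. Now use (5.1). ∎

**Lemma 5.2.** *Let $\delta\in(0,1)$, and let $c=c(\delta)$ be small enough. Using at most $\delta m$ observations, one can choose a set $\mathcal J$ of blocks such that, with probability at least $1-\delta$ and for both responses,*

$$\sum_{B\in\mathcal J}l_B\le\delta m,\tag{5.4}$$

$$\sum_{B\notin\mathcal J}|\langle a_B,g_B\rangle|+\|a\|\|g^\dagger\|\le\delta KH(m)+C_\delta b(m),\tag{5.5}$$

$$\sum_{B\notin\mathcal J}\|g_B\|_\infty+\sum_j\|g_j^\dagger\|_\infty\le\delta K\sqrt mH(m).\tag{5.6}$$

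*Proof.* Since $\delta$ is arbitrary, Markov's inequality reduces the claim to bounds in expectation with $C\delta$ in place of $\delta$. We may also discard an event of probability $C\delta$.

Use $2\nu_0+2$ folds of size $m_1\asymp\delta m$. The first $2\nu_0$ give the sets $\mathcal C_l(t)$, the next gives $\widehat a$, and the last is used for the responses.

Select every $(j,l)$ with $j\in\mathcal C_l(1)$. By Lemma 5.1, these blocks contribute at most $C\delta m$ to (5.4). The unselected blocks with $l>M$ contribute at most

$$C\sum_{l>M}s(l/m_1)^{1/2}l^{-r}\le C_\delta b(m)$$

to (5.5), where we used $r>1/2$. In view of (5.2), only blocks with $l\le M$ remain to be treated.

*Case (i).* Select all of them. This adds at most $2LM\le2cm$ to (5.4) and finishes the proof.

In the other two cases we make two passes over these blocks, each for both responses. In the first pass, the *test functions* of a base block are the centred Legendre functions $\phi-\int\phi$, and the other blocks have none. In the second pass, each block has the single test function $\widehat a_B/\|\widehat a_B\|$, taken to be zero if $\widehat a_B=0$.

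Let $X$ be the sum of $\|g_B\|_\infty$ over the base blocks missed by the first pass. We will show that

$$EX=o\{K\sqrt mH(m)\}.\tag{5.7}$$

Together with (5.2), this gives (5.6). The first pass is independent of $\widehat a$, so Lemma 5.1 then also gives

$$E\sum_{B\notin\mathcal J,\ l_B\le M}|\langle\widehat a_B-a_B,g_B\rangle|=o\{KH(m)\},\qquad E\sum_{j\in S\setminus\mathcal C_l(1)}\|\widehat a_{jl}\|^2\le\frac{Csl}{m_1}.\tag{5.8}$$

We may therefore replace $a_B$ by $\widehat a_B$ in any remaining term of (5.5).

*Case (ii).* Write $x=M/l$. For $l>l_0$, the candidates are the members of $\mathcal C_l(x^{-2r})$, and we put $\pi_l=\delta x^{-2r-1}$. Lemma 5.1 applies because $x\le n^\eta$. At the base level, every $j$ is a candidate and $\pi_{l_0}=n^{-\kappa-r-3}$.

For each test function $v$, estimate $\langle v,g\rangle$ on the last fold by the median version with $k_l=\lceil8\log(1/\pi_l)\rceil$ copies. By the induction hypothesis, the error exceeds $\tau_l=KH(\lfloor m_1/k_l\rfloor)$ with probability at most $\pi_l$. Select a candidate block if one of its estimates exceeds $\tau_l$ in absolute value.

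Blocks with $j\in S$ add at most $2sM=o(m)$ to (5.4). The others add at most $C\sum_{l>l_0}\pi_lx^{2r}m+o(1)\le C\delta m$ in expectation. Because $s^2M\le m$,

$$EX\le Cs\sqrt{l_0}\,\tau_{l_0}+o(1)\le C_\delta n^{-\eta/2}(\log n)^pK\sqrt mH(m)+o(1).$$

This proves (5.7).

The non-candidates contribute to (5.5) at most

$$C\sum_{l\le M}sx^{-r}(l/m_1)^{1/2}l^{-r}\le C_\delta b(m).$$

For a candidate $B$, integrating over the last fold gives

$$E\{|\langle\widehat a_B,g_B\rangle|1(B\notin\mathcal J)\mid\text{other folds}\}\le\|\widehat a_B\|(2\tau_l+\pi_l\|g_B\|),$$

and $\pi_l\|g_B\|\le CM^{-r}$. By (5.8), the candidates contribute at most $C_\delta b(m)$ plus

$$C\sum_{l\le M}s(l/m_1)^{1/2}\tau_l\le C'_\delta\sqrt c\,KH(m)\Big\{\sum_{x=1,2,4,\dots}x^{-1/2}(1+\log x)^p+n^{-\eta/2}(\log n)^p\Big\}.$$

Here $C_\delta'$ does not depend on $c$, and the series converges. A small $c$ completes this case.

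*Case (iii).* Let $\mathbb P$ be the empirical measure of the last fold. For $|T|\le2s$, let $E_T$ be the span of the constants and the functions of resolution $M$ in the coordinates $T$. We first show that, with probability tending to one,

$$\mathbb Pw^2\ge Ew^2/4\quad\text{for all }|T|\le2s\text{ and }w\in E_T.\tag{5.9}$$

If $Ew^2=1$, then (C1) gives $\|w\|_\infty^2\le CsM$ and $Ew^4\le C_1M$. So $\widetilde w=\min(w^2,2C_1M)$ has mean at least $1/2$.

Fix $T$ and put $\lambda=sM\log n/m_1$, which is $o(1)$. Rudelson's (1999) inequality bounds the Rademacher average of the functions $w^2$ by $C(\sqrt\lambda+\lambda)$. By symmetrization and contraction, the same bound holds for the expectation of $\sup_w(E-\mathbb P)\widetilde w$.

By Bousquet's (2002) inequality, with probability at least $1-e^{-y}$ this supremum is at most twice its expectation plus $C(\sqrt{My/m_1}+My/m_1)$. Taking $y=3\kappa s\log n$ and a union bound over $T$ proves (5.9).

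Let $\widehat g^T$ be the least squares fit in $E_T$. For either pass, define seminorms by

$$|w|_j^2=\sum_{l\le M}\max_v\langle v,w\rangle^2,$$

where $v$ ranges over the test functions of $(j,l)$. We claim that, outside an event of probability $C\delta$,

$$\sum_j|\widehat g^T-g|_j^2\le\Delta^2:=C_\delta sM^{-2r}\quad\text{for all }T\supset S\text{ with }|T|\le2s.\tag{5.10}$$

The part of the error caused by $g-\Pi_Mg$ satisfies this bound by (5.9), (C1) and Markov's inequality.

For the part caused by $e$, condition on the design. By (5.9) and (C2), its inner product with any unit vector is sub-Gaussian with variance proxy $C/m_1$. Choosing $T$ and one test function per block gives at most $\exp(Cs\log n)$ orthogonal systems, each with at most $Cs\log n$ members of norm at most one. A net and a union bound therefore bound this part by $Cs\log n/m_1$. Condition (iii) implies $\log n/m\le M^{-2r}$, so (5.10) follows.

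Choose $\widehat S$ of size at most $s$ to minimize

$$\max_{|T|\le s}\sum_{j\in T\setminus\widehat S}|\widehat g^{\widehat S\cup T}|_j^2.$$

By (5.10), the value at $S$ is at most $\Delta^2$. Taking $T=S$ at the minimizer and using (5.10) again gives $\sum_{j\notin\widehat S}|g|_j^2\le4\Delta^2$.

Select all $(j,l)$ with $j\in\widehat S$ and $l\le M$. This adds $O(sM)=o(m)$ to (5.4). The first pass gives $X\le C\sqrt{sl_0}\,\Delta=o\{\sqrt m\,b(m)\}$, which is (5.7). By (5.8) and Cauchy–Schwarz, the second pass leaves at most $C(sM/m_1)^{1/2}\Delta\le C_\delta b(m)$ in (5.5). ∎

The next lemma completes the induction. It is also used for Theorem 3.3.

**Lemma 5.3.** *Fix $\vartheta\in(0,1/2)$ and a set $V$ of instruments. Let $\psi$ vanish on $V$. Let $u^0$ vanish off $V$ and have resolution at most $n^\zeta$, with $\|\psi\|+\|u^0\|\le1$. After reserving $\vartheta m$ observations, one can construct from them a function $u$ of resolution $l_1$ with $u_V=u^0$, and then statistics $T_I^Y,T_I^D$ for any set $I$ of at least $\vartheta m$ other observations. With probability at least $1-\vartheta$, they satisfy*

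$$\|u\|\le C,\qquad|\langle\psi-\Sigma u,u-u^0\rangle|\le\vartheta,\tag{5.11}$$

$$|T_I^W-\langle\psi,g\rangle-\widehat C_I(u,g_V+e)|\le\vartheta KH(m)+C_\vartheta b(m).\tag{5.12}$$

*Proof.* We choose first a large integer $J$ and then a small $\delta$. Start with $\mathcal J_{-1}=\emptyset$. For $t=0,\dots,J-1$, do the following on fresh observations.

1. Apply Lemma 5.2 to $(\psi,u^t)$, rescaled if necessary. Add the selected blocks with $j\notin V$ to $\mathcal J_{t-1}$, obtaining $\mathcal J_t$.
2. Estimate $a^t=\psi-\Sigma u^t$ from $\lfloor\vartheta m/(4J)\rfloor$ observations.
3. Put $u^{t+1}=u^t+\widehat a^t_{\mathcal J_t}/C_0$.

The function $Q(u)=\langle u,\Sigma u\rangle-2\langle\psi,u\rangle$ is at least $\|u\|^2/C_0-2\|u\|$, and

$$Q(u^{t+1})-Q(u^t)\le C_0^{-1}\big(\|\widehat a^t_{\mathcal J_t}-a^t_{\mathcal J_t}\|^2-\|a^t_{\mathcal J_t}\|^2\big).$$

While $u^t$ is bounded and (5.4) holds, Lemma 5.1(a) bounds the conditional mean of the first squared norm by $CJ^2\delta/\vartheta$. By induction on $t$, outside an event of probability $CJ^4\delta/\vartheta$, every call to Lemma 5.2 succeeds, these squared norms are all at most $1/J$, and $\|u^t\|\le C$.

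Summing the display then gives $\sum_t\|a^t_{\mathcal J_t}\|^2\le C$. Choose $t$ to minimize $\|\widehat a^t_{\mathcal J_t}\|$, and drop it from the notation. Then $\|a_{\mathcal J}\|\le CJ^{-1/2}$. Since $u-u^0$ lies in the blocks of $\mathcal J$, (5.11) follows for large $J$.

Let $\bar T^W$ be the median version computed on a further $\lfloor\vartheta m/4\rfloor$ reserved observations, with failure probability $\vartheta/8$. With $\widehat a^I$ computed on $I$, define

$$T_I^W=\widehat C_I(u,W)+\bar T^W(\widehat a^I_{\mathcal J}).$$

Put $g^o=g-g_V-g_{\mathcal J}$. Because $\langle\widehat a^I_{\mathcal J},g\rangle=\langle\psi,g_{\mathcal J}\rangle-\widehat C_I(u,g_{\mathcal J})$, the difference in (5.12) equals

$$\{\bar T^W(\widehat a^I_{\mathcal J})-\langle\widehat a^I_{\mathcal J},g\rangle\}-\langle a,g^o\rangle+\{\widehat C_I(u,g^o)-\langle u,\Sigma g^o\rangle\}.$$

For small $\delta$, we have $\|\widehat a^I_{\mathcal J}\|\le CJ^{-1/2}$ with probability as close to one as desired. When $\bar T^W$ succeeds, the first term is then at most $C'_\vartheta J^{-1/2}KH(m)$, where $C'_\vartheta$ does not depend on $J$ or $\delta$.

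By (5.5), the second term is at most $C\delta KH(m)+C_\delta b(m)$. By (5.6) and Lemma 5.1(a), the third has conditional mean zero and standard deviation at most $C\vartheta^{-1/2}\delta KH(m)$. Taking $J$ large and then $\delta$ small proves (5.12). ∎

To finish, let $\|\psi\|=1$, $V=\emptyset$, $u^0=0$ and $\vartheta=1/20$, and let $I$ contain all the unreserved observations. When $\|u\|\le C$, the conditional second moment of $\widehat C_I(u,e)$ is at most $C/m$. So $T_m^W(\psi):=T_I^W$ has error at most $(K/20+C')H(m)$ with probability at least $3/4$.

Since $C'$ does not depend on $K$, a large $K$ closes the induction. Extend $T_m^W$ to all $\psi$ by scaling. ∎

### 5.2 Proof of Lemma 3.2

Use a dyadic resolution $l\asymp\log n$ and the median version with $C\log n$ copies. With probability tending to one, all $O(Ll)$ coefficients are estimated within $C(\log n)^{2p}H(n)$. Adding the approximation error gives

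$$\max_j\big(\|\widehat f_j-f_j\|+\|\widehat\Gamma_j-\Gamma_j\|\big)\le C(\log n)^{-r}=o\{(\log n)^{-1/2}\}.$$

Hence $\widehat A$ is the set of relevant instruments, and $b=\beta^*$ receives at least $|\mathcal{IV}_1|$ votes in Step 1. So does $\widetilde b$.

Every instrument voting for $\widetilde b$ satisfies $\|h_j-(\widetilde b-\beta^*)f_j\|\le2(\log n)^{-1/2}$. By (C4), one of them is valid, so $|\widetilde b-\beta^*|\le2C_0(\log n)^{-1/2}$. Thus $\|\widehat\Gamma_j-\widetilde b\widehat f_j\|=\|h_j\|+o(1)$ on $\widehat A$, which gives both inclusions. ∎

### 5.3 Proof of Theorem 3.1

If $s\ge n^{2r/(2r+1)}$, then $R_n=1$. The upper bound is then trivial, and the lower bound follows by monotonicity in $s$. We therefore assume $s\le n^{2r/(2r+1)}$, so that $R_n=sN^{r-1/2}n^{-r}$ and $N\le n$.

**Upper bound.** Take

$$q=\min\{\bar s^2,\ \max(L,\bar s),\ \max(\bar s,n_*)\log^2n\},\tag{5.13}$$

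which satisfies the conditions of Lemma 3.1. Put $x_n=s/\sqrt{n_*}$ and $y_n=s(L/n)^{r-1/2}$.

If $\bar s=\lceil n^\gamma\rceil$, then $\sqrt n\,b(n)\le(\bar s/\sqrt{n_*})^{2r}=o(1)$. Otherwise $\bar s\le Cs$ and $q\le C\min(s^2,L,N\log^2n)$. In either case,

$$\sqrt n\,b(n)\le C\min\{x_n^{2r},\ y_n,\ \sqrt nR_n(\log n)^{2r}\}+o(1).\tag{5.14}$$

If the condition of Lemma 3.2 fails, the estimator zero attains the claimed bound. If it holds, each $j\in\mathcal{IV}_1$ satisfies $\langle\widehat f_j,\Gamma_j\rangle=\beta^*\langle\widehat f_j,f_j\rangle$, and the last inner product is bounded away from zero.

Use the median version with a bounded number of copies in Step 2. With probability at least $1-\alpha$, the valid ratios are all within $CH(n)$ of $\beta^*$ and form a majority. As in Han (2008), their median is equally close. Hence

$$\mathcal E_n\le CH(n)\le C\{n^{-1/2}+b(n)\}.\tag{5.15}$$

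**A family of designs.** We now discard the auxiliary notation of Section 5.1. As in Robins et al. (2009), the design and the regression will be perturbed by the same random bumps.

Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)$ and antisymmetric about $1/2$, with $|\varphi|\le1$. Put $c_\varphi=\int\varphi^2$ and $\Lambda(\theta)=\log\int_0^1e^{\theta\varphi}$. The function $\Lambda$ is even and convex, and $|\Lambda'(\theta)-c_\varphi\theta|\le C|\theta|^3$. For signs $\omega_{jc}$, put

$$u_j(z)=\sum_{c=1}^l\omega_{jc}\varphi(lz-c+1).$$

Let $Z_1$ be uniform and $F_0=2Z_1-1$. Take $k$ groups of $d$ further instruments, and put $\tau=c_0/\sqrt{kd}$ for a small absolute constant $c_0$. In the *chain design*, $F_1,\dots,F_k$ are independent unobserved $N(0,1)$ variables. In the *simple design*, $k=1$ and $F_1=0$.

Given $F=(F_0,\dots,F_k)$, the grouped instruments are independent. Those in group $t$ have densities

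$$\exp\{\theta_tu_j(z)-\Lambda(\theta_t)\},\qquad\theta_t=\tau(F_{t-1}+F_t).$$

All other instruments are independent and uniform. The cell $c(i,j)$ containing $Z_{ij}$ is uniform and independent of $(F,\omega)$.

Let $D=F_0+\xi$, and let $\xi$ and $\nu$ be independent standard normal errors. Let $\Phi$ be the $n\times kdl$ matrix with entries $\varphi(lZ_{ij}-c+1)$.

**Lemma 5.4.** *Both designs satisfy* (C1) *with an absolute constant. If $\log n\le d\le n$ and $n/d\le l\le n^2$, then $E\|\Phi\|\le C\sqrt d$ in the simple design, and $E\|\Phi\|\le C_k\sqrt{d\log n}$ in the chain design.*

*Proof.* Each conditional density differs from one by at most $\eta_j=e^{2|\theta_t|}-1$. By Minkowski's inequality, $G=(\sum_j\eta_j^2)^{1/2}$ satisfies $EG^4\le Cc_0^4$.

For $v\in\mathcal H$, the conditional mean of $v(Z)$ given $F$ is within $G\|v\|$ of $v_1(Z_1)$. For $j>1$, the conditional variance of $v_j(Z_j)$ lies between $(1-\eta_j)\|v_j\|^2$ and $(1+\eta_j)\|v_j\|^2$. Hence $\mathrm{Var}\,v(Z)=\{1+O(c_0)\}\|v\|^2$.

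By conditional independence, the conditional fourth central moment is at most

$$3(1+G)^2\|v\|^4+4(1+G)\sum_j\|v_j\|_\infty^2\|v_j\|^2.$$

Together with the bound on the conditional mean, this proves (C1).

Next condition on $F$, $\omega$, the cells, and the distances from the cell midpoints. The entries of $\Phi$ are then independent. At most $kd$ entries per row and $n_{\max}$ per column can be nonzero, where $n_{\max}$ is the largest cell count. Also $En_{\max}\le C_k(n/l+\log n)\le C_kd$.

The conditional means are bounded by $\max_{i,t}|\theta_{it}|$. The mean matrix therefore has norm at most $\max_{i,t}|\theta_{it}|\sqrt{kd\,n_{\max}}$.

For independent centred entries bounded by numbers $b_{ij}$, Theorem 3.1 of Bandeira and van Handel (2016) and symmetrization bound the expected norm by

$$C\Big(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\max_{i,j}b_{ij}\sqrt{\log n}\Big).$$

Here this is $C(\sqrt{kd}+\sqrt{n_{\max}}+\sqrt{\log n})$. Taking expectations finishes the proof. ∎

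We will use the following simulation twice. If $\|\Phi\|\le\sigma$ and $w\sim N(\sigma x,I)$, then

$$\Phi w/\sigma+N(0,I-\Phi\Phi^T/\sigma^2)\sim N(\Phi x,I),\tag{5.16}$$

where the added noise is independent of $w$.

**Lower bound.** A Gaussian two-point argument with one valid instrument gives $\mathcal E_n\ge n^{-1/2}/C$. It is therefore enough to fix $\delta\in(0,1)$, assume $\sqrt nR_n\ge n^\delta$, and prove that $\mathcal E_n\ge c_\delta n^{-r\delta}R_n$. Note that $N\ge s\ge\sqrt nR_n\ge n^\delta$.

An unknown covariance is known to hide a dense signal in Gaussian linear models (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Here the design is not Gaussian and the signal must be sparse. We use the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), and prove the form of it that we need.

Take the chain design with independent uniform signs $\omega_{jc}$ and

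$$k=\lceil2/\delta\rceil+1,\qquad d=\lfloor N/(2k)\rfloor,\qquad l=\lceil n^{1+\delta}/d\rceil.$$

Constants may now depend on $\delta$.

*Step 1: the regression of $F_k$ on $Z$ is almost additive.* Let $U_t$ be the sum of $u_j(Z_j)$ over group $t$, and let $\mathbf F=(F_1,\dots,F_k)^T$. Write $\theta=\tau(A\mathbf F+F_0e_1)$, where $A$ has ones on its diagonal and subdiagonal.

For fixed $\omega$, the log density of $\mathbf F$ given $Z$ has gradient $-\mathbf F+\tau A^T\{U-d\Lambda'(\theta)\}$. This gradient has conditional mean zero. With $\lambda=d\tau^2c_\varphi$, we obtain

$$(I+\lambda A^TA)E(\mathbf F\mid Z)=\tau A^TU-\lambda F_0e_1+O_{L^2}(d\tau^4).$$

Consequently

$$E(F_k\mid Z)=b_0F_0+d^{-1/2}\sum_{t=1}^kb_tU_t+\varrho(Z),\qquad E\varrho^2\le C/d^2,\tag{5.17}$$

where $b_0,\dots,b_k$ do not depend on $n$ or $\omega$.

Here $b_0=-\lambda[(I+\lambda A^TA)^{-1}]_{k1}$. The matrix is tridiagonal with off-diagonal entries $\lambda$, so $|b_0|=\lambda^k/\det(I+\lambda A^TA)>0$.

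*Step 2: sparse direct effects.* Put $\pi=s/N$ and $\rho=c_1l^{-r}$, where $c_1$ is small enough for $\rho u_j$ to satisfy (C2). For a small constant $c_2$, put

$$\Delta=c_2\pi\rho\sqrt d\asymp n^{-r\delta}R_n,\qquad\mu_j=\Delta b_t/\sqrt d\quad\text{for }j\text{ in group }t.$$

If $N=s$, set $a_j=\mu_j$.

If $N>s$, then $N\le n_*$, and so $\rho\le n^{-1/2-r\delta}$. In this case we match moments, in the spirit of Kotekal and Gao (2024). Fix a large integer $h$ and distinct points $y_1,\dots,y_h\in(0,1/2]$. By Vandermonde inversion, any sufficiently small vector of odd moments, of orders $1,3,\dots,2h-1$, is realized by a distribution on $\{\pm y_1,\dots,\pm y_h\}$.

Since $|\mu_j/\rho|\le Cc_2\pi$, for small $c_2$ there is such a variable $X_j$ with

$$\pi EX_j^o=(1-\pi)(\mu_j/\rho)^o\quad\text{for all odd }o<2h.$$

Independently over $j$, let $a_j=\mu_j+\rho X_j$ with probability $\pi$, and let $a_j=0$ otherwise. Then $|a_j|\le\rho$, and the odd moments of $a_j-\mu_j$ below order $2h$ vanish.

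Let $\chi$ be a uniform sign, and define

$$Y=\chi\Big[\Delta b_0F_0+\sum_ja_ju_j(Z_j)+\Delta\{F_k-E(F_k\mid Z)\}\Big]+\nu.$$

For fixed $(\chi,a,\omega)$, this is model (2.1) with $\beta^*=\chi\Delta b_0$ and $h_j=\chi a_ju_j$.

The law of $\mathbf F$ given $Z$ is strongly log-concave, so the errors satisfy (C2). The expected number of invalid instruments is at most $kd\pi\le s/2$. Thus the distribution belongs to $\mathcal P_n$ with prior probability tending to one. It remains to show that no procedure guesses $\chi$ with probability greater than $1/2+o(1)$.

*Step 3: reduction to noisy products of signs.* By (5.17),

$$Y=\chi\Delta F_k+\sum_j\chi(a_j-\mu_j)u_j(Z_j)-\chi\Delta\varrho(Z)+\nu.$$

Because $\nu$ is Gaussian, deleting the term with $\varrho$ changes the law of the sample by at most $C\sqrt n\Delta/d=O(n^{-r\delta})$ in total variation.

Put $\sigma=\sqrt d\log n$. By Lemma 5.4 and (5.16), up to a further error $o(1)$, the sample can then be simulated from $Z$, the values $\chi F_{ik}$, and

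$$w_{jc}=\sigma\chi(a_j-\mu_j)\omega_{jc}+N(0,1).$$

When $N=s$, the variables $w$ are pure noise and are omitted below.

Replace $\chi(a_j-\mu_j)$ by $\zeta_j$, which has the same absolute value and an independent uniform sign. Given $\omega$ and $\chi$, this affects only the component of $w_j$ along $\omega_j$. That component is a Gaussian location mixture with shifts bounded by

$$z=\sigma\rho\sqrt l\le Cn^{-(r-1/2)\delta}\log n,$$

and the first $2h$ moments of the shift are unchanged. The Hermite expansion bounds the change in total variation by $(\sum_{o>2h}z^{2o}/o!)^{1/2}\le Cz^{2h+1}$ for each instrument. For large $h$, the total is $o(1)$.

Now reveal all $|F_{it}|$, all $|\zeta_j|$ and all cells. With probability tending to one, $\max|F_{it}|\le\log n$, and we work on this event.

For $j$ in group $t$, the position of $Z_{ij}$ within its cell depends on the unknown signs only through

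$$S_1=\operatorname{sign}(F_{i,t-1})\,\omega_{j,c(i,j)},\qquad S_2=\operatorname{sign}(F_{it})\,\omega_{j,c(i,j)}.$$

Its density has the form $p_0+S_1p_1+S_2p_2+S_1S_2p_{12}$. With $\eta=\tau\log n$, Taylor's theorem gives $p_0\ge1/2$, $|p_1|+|p_2|\le C\eta$ and $|p_{12}|\le C\eta^2$.

Let $O_1,O_2$ be conditionally independent signs with means $BS_1,BS_2$, where $B=C'\eta$. For large $C'$, the function

$$p_0+O_1p_1/B+O_2p_2/B+O_1O_2p_{12}/B^2$$

is a probability density, and its mean is the required density. So we may replace the position of $Z_{ij}$ by $(O_1,O_2)$.

*Step 4: percolation.* Form a graph with vertices $(i,t)$, $(j,c)$ and $j$. They carry the independent signs of $F_{it}$, $\omega_{jc}$ and $\zeta_j$. Each $O$ and each $w_{jc}$ is a noisy observation of the product of two signs, and we regard it as an edge. In addition, the signs in layer $t=0$ are observed, and those in layer $t=k$ are observed after multiplication by $\chi$.

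On each edge, the log likelihood ratio of the output $o$ against a uniform sign or a standard normal is bounded by $\eta_e(1+|o|)$. Here $\eta_e=B$ or $\eta_e=\sigma\rho$, respectively. For any two input laws $Q,Q'$, the chi-square divergence between the output laws is therefore at most

$$C\eta_e^2\,\mathrm{TV}(Q,Q')^2\le C\eta_e^2\,\mathrm{KL}(Q,Q').$$

Conditionally on all other observations, it follows that

$$I(\chi;\text{output})\le C\eta_e^2\,I(\chi;\text{input}).$$

So the mutual information with $\chi$ does not decrease if we replace the edge by one that is *open* with probability $C\eta_e^2$, reveals its input when open, and reveals nothing otherwise. Make this replacement one edge at a time. Edges of the first kind are then open with probability $p_{\rm I}\le C\log^2n/d$, and those of the second kind with probability $p_{\rm II}\le Cz^2/l\le1/l$.

Suppose that no open path joins layer $0$ to layer $k$. Flipping $\chi$ and every sign in the components that meet layer $k$ leaves all observations unchanged. The sign $\chi$ is then conditionally uniform. Thus the mutual information is at most $\log2$ times the probability of an open crossing.

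Split a self-avoiding crossing at its vertices $(i,t)$. This gives at least $k$ steps. Each step uses one instrument $j$ and two edges of the first kind. It passes either through one vertex $(j,c)$, or through two such vertices and the vertex $j$.

From a given vertex there are at most $2d$ choices of $j$. For each of them there is one possible endpoint with the same $i$. There are at most $2n$ other endpoints, and each requires a coincidence of cells or two open edges of the second kind. This has probability at most $1/l+p_{\rm II}^2\le2/l$.

Different steps use different edges and different labels $c(i,j)$, since otherwise a vertex would be repeated. The probabilities therefore multiply, and each step contributes a factor of at most

$$2dp_{\rm I}^2(1+4n/l)\le C(\log n)^4(d^{-1}+n^{-\delta})\le n^{-\delta/2}.$$

The probability of a crossing is at most $n\sum_{t\ge k}n^{-t\delta/2}=o(1)$. Hence $\chi$ cannot be guessed, and $\mathcal E_n\ge\Delta|b_0|/2$ for large $n$. ∎

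### 5.4 Proof of Theorem 3.2

Recall $x_n$ and $y_n$ from (5.14). If $s\le n_*$, then $\sqrt nR_n=\min(x_n,y_n)$. If $s>n_*$, all three quantities are at least $\sqrt{n_*}$. This proves that the two stated conditions are equivalent. Sufficiency follows from (5.14) and (5.15).

For necessity, pass to a subsequence on which $x_n,y_n\to\infty$. Fix any $A\ge1$, and then a large constant $K$. Use the simple design with uniform signs and

$$d=\lfloor\min\{L-1,\ s^2/K^5,\ n^{1-1/(4r)}\}\rfloor,\qquad s'=\min(s,d),$$

$$\pi=\frac{s'}{2d},\qquad l=\Big\lceil\frac{Kn}d\Big\rceil,\qquad\rho=\frac A{\pi\sqrt{nd}}.$$

Then $\pi^2d\ge K^5/4$ and $l\le n$. Considering the three possible values of $d$ shows that

$$s'(d/n)^{r-1/2}\ge c_K\min(y_n,x_n^{2r},n^{1/4})\to\infty.$$

Therefore $\rho l^r\to0$, and $\rho u_j$ satisfies (C2).

Under the null hypothesis, let $Y=\nu$, so that $\beta^*=0$. Under the alternative, let the $\iota_j$ be independent Bernoulli$(\pi)$ variables and put

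$$Y=\rho\sum_j\iota_ju_j(Z_j)-\Delta F_0+\nu,\qquad\Delta=d\pi\rho\tau c_\varphi=Ac_0c_\varphi n^{-1/2}.$$

Here $\beta^*=-\Delta$, and the distribution belongs to $\mathcal P_n$ with prior probability tending to one.

The law of $(Z,D)$ is the same under both hypotheses, so we condition on it. The signs $\omega_{jc}$ remain independent, with posterior means $t_{jc}$. Under the alternative, the vector of outcomes is

$$\bar\mu+\rho\Phi v+\nu,\qquad\bar\mu=\rho\pi\Phi t-\Delta F_0,\qquad v_j=\iota_j\omega_j-\pi t_j.$$

*The mean.* Let $\Phi_j$ consist of the columns for instrument $j$. Given the values $F_{i0}$, the vectors $\Phi_jt_j$ are independent over $j$. Their $i$th entries have mean $\Lambda'(\tau F_{i0})=c_\varphi\tau F_{i0}+O(\tau^3)$. Hence $\|E(\bar\mu\mid F_0)\|^2\le Cn\Delta^2\tau^4=o(1)$.

Now condition also on the cells, and let $n_{jc}$ be the cell counts. Then $Et_{jc}^2$ is at most the squared Hellinger distance between the laws under $\omega_{jc}=\pm1$, which is at most $C\tau^2n_{jc}$. Since $E\sum_cn_{jc}^2\le2n^2/l$,

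$$E\|\bar\mu\|^2\le o(1)+C\rho^2\pi^2d\tau^2n^2/l\le o(1)+CA^2/K.$$

*The fluctuation.* Put $\sigma^2=Kd$. By Lemma 5.4, $\|\Phi\|\le\sigma$ outside an event of probability $CK^{-1/2}$. By (5.16), it then suffices to compare $\sigma\rho v+N(0,I)$ with $N(0,I)$.

The blocks $v_j$ are independent and centred, with $\|v_j\|^2\le4l$ and $E\|v_j\|^2\le\pi l$. Also

$$z^2:=\sigma^2\rho^2l\le\frac{2A^2K^2}{\pi^2d}\le\frac14.$$

Let $v_j'$ be an independent copy of $v_j$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the chi-square divergence for one block is

$$E\exp(\sigma^2\rho^2v_j^Tv_j')-1\le\pi^2z^4.$$

The total Kullback–Leibler divergence is thus at most $d\pi^2z^4\le16A^4/K$.

Combining the two parts, the hypotheses are within $CA^2K^{-1/2}+o(1)$ in total variation. For large $K$ this is less than $1-2\alpha$, so $\sqrt n\,\mathcal E_n\ge Ac_0c_\varphi/2$ eventually along the subsequence. Since $A$ is arbitrary, $\sqrt n\,\mathcal E_n$ is unbounded. ∎

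### 5.5 Proof of Theorem 3.3

Take $q$ as in (5.13). By (5.14), $b(n)=o(n^{-1/2})$ and $H(n)=O(n^{-1/2})$. By Lemma 3.2, $\widehat V=V:=\mathcal{IV}_1$ with probability tending to one.

Fix $G\ge2$ and $\vartheta\le1/(4G)$. Apply Lemma 5.3 to the $m$ observations left after Step 1, with $\psi=0$ and $u^0=\widehat f_V/\|\widehat f_V\|$. Multiply the resulting $u$ and statistics by $\|\widehat f_V\|$, so that $u_V=\widehat f_V$.

Split the unreserved observations into $G$ batches of equal size $m_G$, and let $\widehat\beta_k=T_k^Y/T_k^D$ on batch $k$. Studentizing across batches follows Ibragimov and Müller (2010).

Outside an event of probability $G\vartheta+o(1)$, (5.11) and (5.12) hold for every batch. Put $\upsilon=\mathrm{Var}\,u(Z)$, with $u$ treated as fixed. By (C1) and (C3), $\upsilon$ is bounded above and away from zero. By (5.11) and the consistency of $\widehat f$,

$$\mathrm{Cov}\{u(Z),f_V(Z)\}=\upsilon+O(\vartheta)+o(1).$$

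Since $\Gamma_V=\beta^*f_V$, (5.12) gives

$$T_k^D=\upsilon+O(\vartheta)+o_p(1),\qquad T_k^Y-\beta^*T_k^D=\widehat C_k(u,\varepsilon)+\{O(\vartheta)+o(1)\}n^{-1/2}.$$

Let $\bar u=u(Z)-Eu(Z)$. By (C1), (C2) and (5.1), $E(\bar u^4\varepsilon^4)\le Cl_1=o(n)$. Also $E(\bar u^2\varepsilon^2)$ is bounded above and away from zero. Lyapunov's theorem therefore applies conditionally on $u$, independently in each batch and uniformly in $P$.

Put $\sigma_n^2=E(\bar u^2\varepsilon^2)/\upsilon^2$ and $X_k=\sqrt{m_G}(\widehat\beta_k-\beta^*)/\sigma_n$. For each $G$ we can choose $\vartheta_G\le1/(4G^2)$ so that, for all large $n$ and all $P$, the vector $X$ is within $1/G$ of $N(0,I_G)$ in the Prokhorov metric.

Now let $G=G_n\to\infty$ slowly enough for this to hold at every large $n$. Then $G^{-1/2}\sum_kX_k\to N(0,1)$, the sample variance of the $X_k$ tends to one, and $Gm_G/n\to1$. This proves asymptotic normality and $\widehat\sigma/\sigma_n\to1$ in probability, and hence (i).

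Under homoscedasticity, $\sigma_n^2=\sigma_\varepsilon^2/\upsilon$. The function $f_V+u_{V^c}$ has the form $f-v$ with $v$ vanishing on $V$, and it differs from $u$ by $o_p(1)$ in norm. Thus $\upsilon\ge\mathcal I-o_p(1)$. Since $\mathcal I\ge\|f_V\|^2/C_0$ is bounded away from zero, (ii) follows. ∎
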